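# Two Language Identities for the Admissibility of Greedy Template Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

Template-based shell simulation copies recurring text from a template and generates only the gaps. Ragsdale and Boppana construct such templates by greedy alignment and prove that each one overlays all the outputs used to build it. Their proof follows occurrences through earlier outputs and compares the greedy matches with those of an alignment. We replace both arguments with one-line calculations on sets of strings. The calculations use two facts: adjacent wildcards merge, and a string containing a literal contains a first occurrence of it. The proof covers the unmodified algorithm on all inputs, including the success of every substring search.

## 1 Introduction

Output templates let a shell simulator reuse text that stays fixed across executions. Ragsdale and Boppana (2026) extract a template from a group of recorded outputs by starting with the first output and refining it against each of the others. Their one formally stated result, Lemma 1, says that the final template is *admissible*: it overlays the whole group.

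Refinement replaces each literal by blocks from a longest common subsequence (LCS) alignment. It then moves a cursor past the first available occurrence of each block, which need not be the aligned occurrence. The original proof handles this difference by keeping both placements in view and showing inductively that the greedy one never ends later. We know of no other proof of the lemma.

We work with the set of strings that a template overlays. One identity rewrites this set as a product whose factors are exactly the pieces that the cursor consumes, so there are no placements to compare.

This note contributes:

1. A self-contained proof of the admissibility lemma by two calculations, without an exchange argument.
2. An exact condition on the alignment routine under which the guarantee holds.

## 2 Background and Related Work

**Template induction.** Polygraph aligns worm samples to obtain signatures made of ordered substrings (Newsome et al., 2005). Spell maintains log templates by LCS comparison (Du and Li, 2016). The algorithm and guarantee considered here are those of Ragsdale and Boppana (2026), and we keep their outer induction over the outputs.

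**Pattern languages.** Studying a pattern through the strings it generates goes back to Angluin (1980). A template is an extended regular pattern in the sense of Shinohara (1983), since each gap is a separate variable that may be empty. In that literature it is standard that generalizing a pattern enlarges its language. Manea and Schmid (2019) survey the associated matching problems.

**First-occurrence factorizations.** The strings that end at their first occurrence of a given word form a *semaphore code* (Berstel et al., 2010, Section 3.5). Our second identity is the simplest case of the correspondence between these codes and ideals of strings; see Rhodes et al. (2016, Proposition 4.3) for the mirror-image version. For one-character literals, its iterated form is the usual unambiguous expression for strings with a given subsequence (Flajolet and Sedgewick, 2009, Section I.4).

These tools are classical, and our contribution is their application to this lemma. The proof assumes none of the cited results.

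## 3 Templates as Languages

### 3.1 Template Construction

Fix an alphabet $\Sigma$, and write $W=\Sigma^*$ for the set of all strings. Products denote concatenation, and a string in a product stands for its singleton set. A *template* is a list $T=(\tau_1,\ldots,\tau_k)$ of nonempty strings, called literals. It *overlays* $y$ if $y=s_0\tau_1s_1\cdots\tau_ks_k$ for some possibly empty strings $s_i$, that is, if $y$ belongs to

$$
\langle T\rangle=W\tau_1W\cdots\tau_kW .
$$

The empty template has language $W$.

The routine $\operatorname{LCSBlocks}(a,b)$ takes any LCS alignment of $a$ and $b$ and lists, from left to right, its maximal runs that are contiguous in both strings. By definition these blocks appear in order and without overlap in each string, so

$$
a,b\in\langle\operatorname{LCSBlocks}(a,b)\rangle. \tag{1}
$$

Algorithm 1 restates the procedure of Ragsdale and Boppana. We call lines 4–12 a *pass* and $y[p..|y|]$ the *unread text*. A search on line 9 *consumes* the text that the cursor then crosses on line 11.

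**Algorithm 1.** Greedy refinement of a group $(y_1,\ldots,y_n)$.

```
 1  if n = 0 or y_1 is empty: return ()
 2  T ← (y_1)
 3  for i = 2, ..., n:
 4      y ← y_i;  T' ← ();  p ← 1
 5      for each literal τ of T, in order:
 6          if p ≤ |y|:
 7              B ← LCSBlocks(τ, y[p..|y|])
 8              for each block β of B, in order:
 9                  q ← least index ≥ p at which β starts in y
10                  append β to T'
11                  p ← q + |β|
12      T ← T'
13  return T
```

### 3.2 Admissibility

For a nonempty string $\beta$, let $F_\beta$ be the set of strings that end with their first occurrence of $\beta$. If the unread text begins with $f\in F_\beta$, a search for $\beta$ consumes exactly $f$, because any earlier occurrence would lie inside $f$. We use the identities

$$
WW=W,\qquad W\beta W=F_\beta W. \tag{2}
$$

The first holds because $W$ contains the empty string. For the second, a string containing $\beta$ can be cut just after the first occurrence, and conversely every string in $F_\beta W$ contains $\beta$.

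**Lemma 1** (Ragsdale and Boppana, 2026). *On every group $(y_1,\ldots,y_n)$, all searches in Algorithm 1 succeed, and the returned template overlays each $y_i$.*

*Proof.* The template on line 1 overlays everything, and the one on line 2 overlays $y_1$. It therefore suffices to show that each pass completes with $y\in\langle T'\rangle$ and $\langle T\rangle\subseteq\langle T'\rangle$.

When line 7 produces $B=(\beta_1,\ldots,\beta_m)$, the unread text lies in $\langle B\rangle$ by (1). Applying $W\beta W=F_\beta W$ from left to right gives

$$
\langle B\rangle=W\beta_1W\cdots\beta_mW=F_{\beta_1}\cdots F_{\beta_m}W. \tag{3}
$$

So the $m$ searches succeed, consuming the first $m$ factors in turn. The whole pass thus consumes consecutive pieces of $y$ that end in the successive literals of $T'$, which gives $y\in\langle T'\rangle$.

Write $T=(\tau_1,\ldots,\tau_k)$. Then $T'$ is the concatenation of $B_1,\ldots,B_k$, where $B_j$ lists the blocks from $\tau_j$ and is empty if line 6 skips $\tau_j$. We have $\tau_j\in\langle B_j\rangle$, by (1) or trivially in the skipped case. Hence, using $WW=W$,

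$$
\langle T\rangle=W\tau_1W\cdots\tau_kW\subseteq W\langle B_1\rangle W\cdots\langle B_k\rangle W=\langle T'\rangle. \tag{4}
$$

∎

**Worked example.** Take $y_1=\texttt{id=7;}$ and $y_2=\texttt{id=id=9;}$. An LCS alignment may use the second copy of $\texttt{id=}$ in $y_2$, giving the blocks $\beta_1=\texttt{id=}$ and $\beta_2=\texttt{;}$. Equation (3) factors the new output as

$$
y_2=\underbrace{\texttt{id=}}_{\in F_{\beta_1}}\ \underbrace{\texttt{id=9;}}_{\in F_{\beta_2}}
$$

with an empty remainder. These are the two pieces that the cursor consumes. The copy chosen by the alignment plays no part in the factorization.

## 4 Evaluation

Table 1 compares how the two proofs handle one pass.

**Table 1.** Proof obligations for one refinement pass.

| Obligation | Ragsdale and Boppana (2026) | This note |
|---|---|---|
| Searches succeed | Compare greedy and aligned endpoints, and show inductively that later aligned occurrences stay available | Equality (3) |
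| New output is overlaid | Follow the cursor across literals | The same observation, read from (3) |
| Earlier outputs stay overlaid | Substitute occurrences in each earlier output, preserving order and non-overlap | Inclusion (4) |

**Arguments removed.** The main saving is the exchange argument. Positions in the alignment are discarded at (1), so the proof has no second placement, endpoint inequality, or availability invariant. The repetition in (3) is formally an induction, but each step only reapplies one unconditional equation. Inclusion (4) mentions neither earlier outputs nor occurrences within them.

**Cost.** The original proof is already short and elementary, so the gain lies in structure more than in word count. The added notation consists of $W$, $\langle T\rangle$, and $F_\beta$. Each supporting fact takes one sentence to verify.

## 5 Discussion

**Choice of aligner.** Replace LCSBlocks by any routine that maps two nonempty strings to a template. Lemma 1 then holds for all groups if and only if the routine satisfies (1). The condition is sufficient because the proof uses no other property of the routine. It is necessary because a successful run on the group $(a,b)$ returns exactly the routine's output on $(a,b)$. In particular, tie-breaking and optimality of the alignment have no bearing on admissibility. The original argument does not use optimality either.

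**Overlay testing.** Ragsdale and Boppana also test whether a template overlays a string by matching its literals greedily. Equation (3) holds for every template, so it proves that test correct as well.

## 6 Conclusion

Each pass of greedy refinement produces a template whose language contains both the previous language and the new output. The first containment follows from $WW=W$. The second, together with the success of all searches, follows from $W\beta W=F_\beta W$. These two calculations establish the full admissibility guarantee.
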